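\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}

\title{Normalize Twice:\\ A Short Proof that Mixtures of Linear Dynamical Systems\\ Can Be Learned}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
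\maketitle

\begin{abstract}
Bakshi, Liu, Moitra and Yau proved that a jointly non-degenerate mixture of partially observed linear dynamical systems can be learned in polynomial time from short unlabelled trajectories. Their proof expands a sixth moment term by term and then invokes two stability theorems, one for Jennrich's algorithm and one for the Ho-Kalman algorithm. We give a short, self-contained proof of the full theorem. The moments come from conditioning on everything except one input. Both stability theorems give way to a single fact: an approximate right inverse of a square matrix is close to its inverse. The proof also lowers the required trajectory length from $6(s+1)$ to $4s+3$, where $s$ is the observability and controllability parameter.
\end{abstract}

\section{Introduction}

A linear dynamical system (LDS) turns inputs $u_t\in\R^p$ into outputs $y_t\in\R^m$ by way of a hidden state $x_t\in\R^n$:
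\begin{equation}\label{eq:lds}
\begin{split}
x_{t+1}&=Ax_t+Bu_t+\zeta_t,\\
y_t&=Cx_t+Du_t+z_t,
\end{split}
\end{equation}
where $\zeta_t$ and $z_t$ are noise. The classical way to identify one such system is to estimate its Markov parameters $D,CB,CAB,\dots$ and hand them to the Ho-Kalman algorithm~\cite{HK66}. In a mixture there are $k$ systems, and we see many short trajectories without being told which system produced which. Chen and Poor~\cite{CP22} studied the version with observed states and no inputs, under separation conditions. Bakshi, Liu, Moitra and Yau~\cite{BLMY23b} then gave a polynomial time algorithm for partially observed systems. Their only condition relating different components is robust linear independence of the Markov parameters.

Their argument starts from a case analysis of sixth moments. It applies the robust analysis of Jennrich's algorithm~\cite{Moi18}, takes cube roots of the resulting rank-one tensors, and analyzes a regression that separates the mixing weights from the Markov parameters. It ends with the robust analysis of Ho-Kalman~\cite{OO19}. The two robustness theorems are quoted, and each has a substantial proof that tracks how eigenvectors or singular vectors move under noise.

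\emph{How much of this does the theorem need?} We prove it from scratch (Theorem~\ref{thm:main}), using nothing deeper than Chebyshev's inequality, the spectral theorem and Weyl's inequality. There are three simplifications.

\begin{enumerate}
\item[(1)] We never expand a product of outputs. We cut the trajectory into three fixed windows, and observe that each gives an estimate of the Markov parameters which is unbiased given the past (Lemma~\ref{lem:window}). All the moment identities then follow from the tower rule.

\item[(2)] We take no cube roots and solve no regression. The first two windows assign each trajectory one signed weight per component. The weighted average of the third window is the Markov parameter matrix of that component, already with the right sign and scale (Theorem~\ref{thm:markov}).

\item[(3)] We never compare the factorization of a noisy matrix with that of the true matrix. We use only the equations that the computed factors satisfy. One lemma with a three-line proof (Lemma~\ref{lem:normalize}) then serves first to separate the mixture and again to recover each system.
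\end{enumerate}

The last point sharpens the observation in~\cite{BLMY23b} that Ho-Kalman and tensor decomposition are related algorithms: they are also stable for the same reason. The spectral techniques we use are well known, and Section~\ref{sec:related} says where each comes from. Our contribution is the proof, all of which is in Sections~\ref{sec:moments} and~\ref{sec:analysis}.

\section{Formal Setup and Assumptions}

The model and the assumptions are those of~\cite{BLMY23b}. We write $\norm{\cdot}$ for the Euclidean and operator norms, $\sigma_r$ for the $r$-th largest singular value, and $\vect$ for flattening a matrix into a vector.

\begin{definition}[Mixture of LDS's]
A mixture consists of systems $(A_i,B_i,C_i,D_i)$, $i\in[k]$, with common dimensions $m,n,p$, and positive weights $w_i$ with sum $1$. To sample a trajectory of length $\ell$, draw a hidden label $\iota$ with $\Pr[\iota=i]=w_i$, run~\eqref{eq:lds} with system $\iota$, and reveal $(u_t,y_t)_{t=1}^{\ell}$. The vectors $x_0$ and $u_t,\zeta_t,z_t$ for $t\ge0$ are standard Gaussian, independent of each other and of $\iota$.
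\end{definition}

\subsection{Assumptions for Learnability}

\begin{definition}[Markov Parameters, Observability and Controllability]
The Markov parameters of system $i$ are $X_{i,0}=D_i$ and $X_{i,j}=C_iA_i^{j-1}B_i$ for $j\ge1$. For $T\ge1$, put
\[
G_{i,T}=\begin{bmatrix}X_{i,0}&\cdots&X_{i,T}\end{bmatrix},\qquad
O_{i,T}=\begin{bmatrix}C_i\\ C_iA_i\\ \vdots\\ C_iA_i^{T-1}\end{bmatrix},\qquad
Q_{i,T}=\begin{bmatrix}B_i&A_iB_i&\cdots&A_i^{T-1}B_i\end{bmatrix}.
\]
\end{definition}
We drop the index $i$ when only one system is under discussion.

\begin{definition}[Well-Behaved Mixture]\label{def:well}
A mixture is well-behaved, with an integer parameter $s\ge1$ and real parameters $\kappa,w_{\min},\gamma>0$, if the following hold for all $i\in[k]$.
\begin{itemize}
\item \textbf{Weights:} $w_i\ge w_{\min}$.
\item \textbf{Norms:} $\norm{B_i},\norm{C_i}\ge1$ and $\norm{A_i},\norm{B_i},\norm{C_i},\norm{D_i}\le\kappa$.
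\item \textbf{Observability and Controllability:} $O_{i,s}$ and $Q_{i,s}$ have rank $n$,\footnote{The words ``row'' and ``column'' are interchanged in the rank conditions of~\cite{BLMY23b}. Rank $n$ is the standard meaning, and is the hypothesis of the Ho-Kalman theorem applied there.} and
\[
\norm{O_{i,2s}}\le\kappa\,\sigma_n(O_{i,s}),\qquad \norm{Q_{i,2s}}\le\kappa\,\sigma_n(Q_{i,s}).
\]
\item \textbf{Joint Non-degeneracy:} $\norm{c_1G_{1,s}+\dots+c_kG_{k,s}}_F\ge\gamma\norm{c}$ for every $c\in\R^k$.
\end{itemize}
\end{definition}
Note that $\kappa\ge1$ and $k\le1/w_{\min}$. The systems need not be stable.

\subsection{Our Results}

\begin{theorem}[Learning a Mixture of LDS's]\label{thm:main}
Let $0<\eps,\delta<1$. Suppose Algorithm~\ref{alg:mixture} receives
\[
N=\poly(m,n,p,s,\kappa,1/w_{\min},1/\gamma,1/\delta)\cdot\eps^{-2}
\]
independent trajectories of length $\ell\ge4s+3$ from a well-behaved mixture. Then it runs in $\poly(N)$ time and outputs $\{\hat w_j,\hat A_j,\hat B_j,\hat C_j,\hat D_j\}_{j\in[k]}$ with the following guarantee. With probability at least $1-\delta$, there are a permutation $\pi$ of $[k]$ and invertible matrices $U_1,\dots,U_k$ such that, for every $j\in[k]$, each of
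\[
\norm{A_{\pi(j)}-U_j^{-1}\hat A_jU_j},\quad
\norm{B_{\pi(j)}-U_j^{-1}\hat B_j},\quad
\norm{C_{\pi(j)}-\hat C_jU_j},\quad
\norm{D_{\pi(j)}-\hat D_j},\quad
|w_{\pi(j)}-\hat w_j|
\]
is at most $\eps$.
\end{theorem}

\paragraph{Required Trajectory Length:} The main theorem of~\cite{BLMY23b} has the same conclusion for $\ell\ge6(s+1)$, so it is contained in Theorem~\ref{thm:main}. We save time steps because only one window has to cover all of $X_0,\dots,X_{2s}$. The other two just tell the components apart, and for this $X_0,\dots,X_s$ are enough.

\section{Technical Overview}

Ignore sampling error for now. Suppose we know two matrices
\[
H=PQ\qquad\text{and}\qquad H^+=PSQ,
\]
where the factors are unknown, $S$ is $r\times r$, and $H$ has rank $r$. \emph{Normalize} $H$, that is, choose $L$ and $R$ with $LHR=I_r$. The matrices $U=LP$ and $QR$ are square and their product is the identity. Hence $QR=U^{-1}$ and $LH^+R=USU^{-1}$, so we have found $S$ up to similarity.

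We meet this situation twice. The Hankel matrices of a single system are $O_sQ_s$ and $O_sAQ_s$, and normalizing the first is the Ho-Kalman algorithm. For the mixture, let $K$ have columns $\sqrt{w_i}\,g_i$, where $g_i=\vect(G_{i,s})$. From the three windows we obtain $KK^\top$ and $K\Lambda K^\top$, where $\Lambda$ is diagonal with distinct entries. By symmetry we can take $R=L^\top$, which makes $U$ orthogonal. We can also rotate $L$ so that $U\Lambda U^{-1}$ is diagonal, which makes $U$ a signed permutation. Each row of $L$ then annihilates all but one of the $g_i$, and we use it to remove the other components from an average.

With noisy data, we normalize the matrix that we actually have and still \emph{define} $U=LP$. The product of $U$ and $QR$ is now close to the identity, and the same argument goes through. It is irrelevant whether $L$ and $R$ are close to what we would have computed without noise.

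\section{Related Work}\label{sec:related}

The closest work is~\cite{BLMY23b}. The theorem is theirs, and so is the plan of multiplying three input-output pairs from disjoint time intervals, decomposing the resulting moments, and finishing with Ho-Kalman. There the position of each pair depends on the lags of the earlier pairs. Fixing the windows makes the statistic a tensor product of three vectors. The way we bound powers of $A$ in Claim~\ref{claim:norms} follows~\cite{BLMY23a}.

Learning a mixture by diagonalizing the moments of three views goes back to Chang~\cite{Cha96}, Mossel and Roch~\cite{MR05}, and Anandkumar, Hsu and Kakade~\cite{AHK12}. The last of these also reads the means of one view off the diagonals of the transformed slices, which is what our weighted average amounts to. Whitening and then diagonalizing one random symmetric slice is the method of~\cite{AFHKL12,HK13}, whose analyses also use that the whitened components are nearly orthonormal. Measuring error in a basis that depends on the empirical singular vectors is an idea we take from the work of Hsu, Kakade and Zhang on hidden Markov models~\cite{HKZ12}.

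Oymak and Ozay~\cite{OO19} show that the output of Ho-Kalman is close to a balanced realization up to a \emph{unitary} change of basis, using a perturbation bound for matrix factorizations from~\cite{TBSSR16}. Theorem~\ref{thm:main} does not ask for this finer conclusion, which is why we can avoid that bound. Realization errors linear in the noise, as in Theorem~\ref{thm:hk}, were already known; see for example~\cite{TP19}.

Rui and Dahleh~\cite{RD25} later reduced mixtures of LDS's to mixed linear regression and applied the robust tensor power method~\cite{AGHKT14}. They obtain explicit rates and make use of long trajectories. However, they assume strictly stable systems with scalar outputs, and their trajectory length grows as $\eps\to0$. Gong and Saxena~\cite{GS26} combine that reduction with simultaneous diagonalization and EM, and apply it to neural data. Neither work implies the theorem of~\cite{BLMY23b}, and we know of no other proof of it.

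\section{Moment Statistics of Three Windows}\label{sec:moments}

Unrolling~\eqref{eq:lds} gives
\begin{equation}\label{eq:unroll}
y_t=\sum_{j=0}^{t}X_ju_{t-j}+\sum_{j=1}^{t}CA^{j-1}\zeta_{t-j}+CA^tx_0+z_t .
\end{equation}
To a window of times $t,\dots,t+T$ we attach the product of its outputs with its first input,
\[
W_{t,T}=\begin{bmatrix}y_tu_t^\top&y_{t+1}u_t^\top&\cdots&y_{t+T}u_t^\top\end{bmatrix}.
\]

\begin{lemma}[A Window is Unbiased Given the Past]\label{lem:window}
For all $t,T\ge1$,
\[
\EE\bigl[W_{t,T}\bigm|\iota,(u_r,y_r)_{r<t}\bigr]=G_{\iota,T}.
\]
\end{lemma}
\begin{proof}
Condition on $\iota$, $x_0$, all the noise, and all inputs except $u_t$. By~\eqref{eq:unroll}, this fixes $(u_r,y_r)_{r<t}$ and makes $y_{t+j}$ equal to $X_{\iota,j}u_t$ plus a fixed vector. Since $u_t$ still has mean $0$ and covariance $I$, the conditional mean of $y_{t+j}u_t^\top$ is $X_{\iota,j}$. This depends only on $\iota$, so it is also the mean under the coarser conditioning in the statement.
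\end{proof}

Split the times $1,\dots,4s+3$ into consecutive windows of lengths $s+1$, $s+1$ and $2s+1$, and set
\[
\xi_1=\vect(W_{1,s}),\qquad \xi_2=\vect(W_{s+2,s}),\qquad \xi_3=\vect(W_{2s+3,2s}).
\]
Write $g_i=\vect(G_{i,s})$ and $h_i=\vect(G_{i,2s})\in\R^d$, where $d=(2s+1)mp$. The windows are in general dependent even given $\iota$, because the state carries over, but their moments factor anyway.

\begin{lemma}[Moments of the Mixture]\label{lem:moments}
We have
\[
\EE[\xi_1]=\sum_iw_i\,g_i,\qquad
\EE[\xi_1\otimes\xi_2]=\sum_iw_i\,g_i\otimes g_i,\qquad
\EE[\xi_1\otimes\xi_2\otimes\xi_3]=\sum_iw_i\,g_i\otimes g_i\otimes h_i .
\]
\end{lemma}
\begin{proof}
Each window ends before the next begins. By Lemma~\ref{lem:window} and the tower rule, we may therefore replace $\xi_3$ by $h_\iota$, then $\xi_2$ by $g_\iota$, and then $\xi_1$ by $g_\iota$.
\end{proof}

\subsection{Norm and Singular Value Bounds}

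\begin{claim}\label{claim:norms}
Every component of a well-behaved mixture satisfies $\sigma_n(O_s),\sigma_n(Q_s)\ge1/\kappa$, and $\norm{A^t}\le\kappa^7$ for $0\le t\le4s+3$.
\end{claim}
\begin{proof}
We have $1\le\norm{C}\le\norm{O_{2s}}\le\kappa\,\sigma_n(O_s)$, and likewise for $B$ and $Q_s$. For $0\le j\le s$, the matrix $O_sA^j$ is a submatrix of $O_{2s}$, so
\[
\sigma_n(O_s)\norm{A^j}\le\norm{O_sA^j}\le\norm{O_{2s}}\le\kappa\,\sigma_n(O_s).
\]
Thus $\norm{A^j}\le\kappa$. Since $4s+3\le7s$, the matrix $A^t$ is a product of seven such powers.
\end{proof}

\section{Algorithm}

We write $\Eh$ for the average over the $N$ sample trajectories. As in~\cite{BLMY23b}, we treat $k$ and $n$ as known and eigendecompositions and SVDs as exact; Remark~\ref{rem:robust} explains why neither matters. The algorithm reports failure if a matrix $\Sigma$ below is not positive definite.

\begin{mdframed}
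\begin{algorithm}[Learning a Mixture by Reweighting]\label{alg:mixture}\mbox{}
\begin{description}
\item[Input:] $N$ trajectories of length at least $4s+3$, and the integers $k,n,s$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Draw $a$ uniformly from $[-1,1]^d$. Let $\hat M$ and $\hat M^+$ be the symmetric parts of
\[
\Eh\bigl[\xi_1\xi_2^\top\bigr]\qquad\text{and}\qquad\Eh\bigl[\ip{a}{\xi_3}\,\xi_1\xi_2^\top\bigr].
\]
\item Let the diagonal matrix $\Sigma$ hold the $k$ largest eigenvalues of $\hat M$, and let the columns of $Y$ be corresponding orthonormal eigenvectors. Put $F=Y\Sigma^{-1/2}\Omega$, where the orthogonal matrix $\Omega$ diagonalizes $\Sigma^{-1/2}Y^\top\hat M^+Y\Sigma^{-1/2}$. Thus
\begin{equation}\label{eq:F}
F^\top\hat MF=I_k,\qquad F^\top\hat M^+F=\Theta=\diag(\theta_1,\dots,\theta_k).
\end{equation}
\item For each column $f_j$ of $F$, compute
\[
\hat w_j=\bigl(\Eh\ip{f_j}{\xi_1}\bigr)^2,\qquad
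\hat h_j=\Eh\bigl[\ip{f_j}{\xi_1}\ip{f_j}{\xi_2}\,\xi_3\bigr].
\]
\item Reshape each $\hat h_j$ into an $m\times(2s+1)p$ matrix and run Algorithm~\ref{alg:hk} on it.
\end{enumerate}
\item[Output:] The weights $\hat w_j$ and the resulting systems $(\hat A_j,\hat B_j,\hat C_j,\hat D_j)$.
\end{description}
\end{algorithm}
\end{mdframed}

\begin{mdframed}
\begin{algorithm}[Ho-Kalman~\cite{HK66,OO19}]\label{alg:hk}\mbox{}
\begin{description}
\item[Input:] A block matrix $[\hat X_0\ \cdots\ \hat X_{2s}]$ and the integer $n$.
\item[Operation:]\mbox{}
\begin{enumerate}
\item Form the block matrices $\hat H=(\hat X_{\alpha+\beta-1})_{\alpha,\beta\in[s]}$ and $\hat H^+=(\hat X_{\alpha+\beta})_{\alpha,\beta\in[s]}$. Let $\hat H_{\rm col}$ and $\hat H_{\rm row}$ be the first block column and first block row of $\hat H$.
\item Let $Y\Sigma Z^\top$ be the SVD of $\hat H$ truncated to its $n$ largest singular values. Put $L=\Sigma^{-1/2}Y^\top$ and $R=Z\Sigma^{-1/2}$. Thus $L\hat HR=I_n$.
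\end{enumerate}
\item[Output:] $\hat A=L\hat H^+R$, \ $\hat B=L\hat H_{\rm col}$, \ $\hat C=\hat H_{\rm row}R$, \ $\hat D=\hat X_0$.
\end{description}
\end{algorithm}
\end{mdframed}

\section{Analysis}\label{sec:analysis}

We begin with a convention for polynomial factors. Let
\[
\Gamma=\max\{2,m,n,p,s,\kappa,1/w_{\min},1/\gamma,1/\delta\},\qquad \eta=\eps\,\Gamma^{-c_0}.
\]
Call a quantity \emph{bounded} if its norm is at most $\Gamma^c$, and write $X\approx X'$ if $\norm{X-X'}\le\Gamma^c\eta$. Here $c$ is an absolute constant that may change between occurrences but does not depend on $c_0$. All dimensions, including $k$, are bounded, so the entrywise, operator and Frobenius norms give the same notions. The relation $\approx$ is preserved by multiplying by a bounded matrix and by adding a bounded number of instances.

We chain only a fixed number of such steps, so finitely many constants $c$ occur, and we choose the absolute constant $c_0$ last. Taking it large enough ensures two things. First, $X\approx X'$ implies $\norm{X-X'}\le\eps/2$; in particular $X$ is bounded if $X'$ is. Second, if $x\approx x'>0$ and $1/x'$ is bounded, then $x\ge x'/2$. We use the second together with Weyl's inequality: the ordered singular values of a matrix, and the ordered eigenvalues of a symmetric matrix under a symmetric perturbation, move by at most the operator norm of the perturbation.

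By Claim~\ref{claim:norms}, all of $g_i$, $h_i$, $O_{i,s}$ and $Q_{i,s}$ are bounded.

\subsection{Concentration and Separation}

Randomness enters only through the next lemma. Let $\lambda_i=\ip{a}{h_i}$ and $\Delta=\delta\gamma/(k^2\sqrt d)$, and note that $\lambda_i$ and $1/\Delta$ are bounded.

\begin{lemma}[The Good Event]\label{lem:good}
There is an absolute constant $c_1$ such that, if $N\ge\Gamma^{c_1}/\eta^2$, then with probability at least $1-\delta$:
\begin{enumerate}
\item[(i)] each of the three moments in Lemma~\ref{lem:moments} is within $\eta$ of its empirical average in Frobenius norm;
\item[(ii)] $|\lambda_i-\lambda_{i'}|\ge\Delta$ whenever $i\ne i'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Phi$ list the entries of $\xi_1$, $\xi_1\otimes\xi_2$ and $\xi_1\otimes\xi_2\otimes\xi_3$. Each entry is a product of at most six coordinates of $(u_t,y_t)_{t\le4s+3}$. Given $\iota$, these coordinates are centered Gaussians, with bounded variance by~\eqref{eq:unroll} and Claim~\ref{claim:norms}. So $\EE\norm{\Phi}^2$ is bounded, by H\"older's inequality. By Chebyshev's inequality, (i) fails with probability at most $\EE\norm{\Phi}^2/(N\eta^2)\le\delta/2$.

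For $i\ne i'$, joint non-degeneracy gives $\norm{h_i-h_{i'}}\ge\norm{g_i-g_{i'}}\ge\gamma$, so some coordinate of $h_i-h_{i'}$ has magnitude at least $\gamma/\sqrt d$. Given the other coordinates of $a$, the difference $\lambda_i-\lambda_{i'}$ is uniform on an interval of length at least $2\gamma/\sqrt d$. Hence (ii) fails with probability at most $\binom k2\Delta\sqrt d/\gamma\le\delta/2$.
\end{proof}

\subsection{Normalizing a Noisy Product}

\begin{lemma}[Normalization]\label{lem:normalize}
Let $L,P,Q,R$ be bounded matrices such that $LP$ and $QR$ are $r\times r$. If $\hat H\approx PQ$ and $L\hat HR\approx I_r$, then $U=LP$ is invertible and $U^{-1}\approx QR$. In particular, $U$ and $U^{-1}$ are bounded.
\end{lemma}
\begin{proof}
Let $J=U(QR)$. Then $J\approx L\hat HR\approx I$, so $\norm{J-I}\le1/2$ and $\norm{J^{-1}}\le2$. The matrix $QRJ^{-1}$ is a right inverse of $U$, and $U$ is square, so it is the inverse of $U$. Finally, $U^{-1}-QR=QRJ^{-1}(I-J)\approx0$.
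\end{proof}

\subsection{Recovering the Markov Parameters and Mixing Weights}

\begin{theorem}[Separating the Mixture]\label{thm:markov}
On the event of Lemma~\ref{lem:good}, there is a permutation $\pi$ of $[k]$ such that $\hat h_j\approx h_{\pi(j)}$ and $\hat w_j\approx w_{\pi(j)}$ for all $j\in[k]$.
\end{theorem}
\begin{proof}
Let $K$ have columns $\sqrt{w_i}\,g_i$, and let $\Lambda=\diag(\lambda_1,\dots,\lambda_k)$. Lemma~\ref{lem:moments} and (i) give
\[
\hat M\approx KK^\top,\qquad \hat M^+\approx K\Lambda K^\top .
\]
By joint non-degeneracy, the $k$-th eigenvalue of $KK^\top$ is at least $w_{\min}\gamma^2$. By Weyl's inequality, that of $\hat M$ is at least $w_{\min}\gamma^2/2$, so $F$ is well defined and bounded. Apply Lemma~\ref{lem:normalize} to $\hat M$ with $(L,P,Q,R)=(F^\top,K,K^\top,F)$. It shows that $V=F^\top K$, whose entries are $V_{ji}=\sqrt{w_i}\ip{f_j}{g_i}$, satisfies $V^{-1}\approx V^\top$. Also $\Theta\approx V\Lambda V^\top$ by~\eqref{eq:F}. Therefore
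\begin{equation}\label{eq:V}
VV^\top\approx I,\qquad V^\top V\approx I,\qquad \Theta V\approx V\Lambda .
\end{equation}

The last relation says that $(\theta_j-\lambda_i)V_{ji}\approx0$ for all $i,j$. Let $\pi(j)$ be an index $i$ that minimizes $|\theta_j-\lambda_i|$. By (ii), every other $i$ has $|\theta_j-\lambda_i|\ge\Delta/2$. Hence
\[
V_{ji}\approx0\quad\text{for }i\ne\pi(j),\qquad\text{and so}\qquad V_{j,\pi(j)}^2\approx(VV^\top)_{jj}\approx1 .
\]
An index $i$ outside the image of $\pi$ would have $(V^\top V)_{ii}\approx0$, contrary to~\eqref{eq:V}. So $\pi$ is a permutation.

Finally, contract the moments in (i) with the bounded vector $f_j$. Since (i) is a norm bound, it does not matter that $f_j$ depends on the sample. We obtain
\begin{align*}
\hat h_j&\approx\sum_iw_i\ip{f_j}{g_i}^2h_i=\sum_iV_{ji}^2\,h_i\approx h_{\pi(j)},\\
\hat w_j&\approx\Bigl(\sum_iw_i\ip{f_j}{g_i}\Bigr)^2=\Bigl(\sum_i\sqrt{w_i}\,V_{ji}\Bigr)^2\approx w_{\pi(j)}.\qedhere
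\end{align*}
\end{proof}

\subsection{Recovering the System Matrices}

\begin{theorem}[Stability of Ho-Kalman]\label{thm:hk}
Let $(A,B,C,D)$ be a component of a well-behaved mixture, and suppose $\hat X_j\approx X_j$ for $0\le j\le2s$. Then there is an invertible $U$, with $U$ and $U^{-1}$ bounded, such that the output of Algorithm~\ref{alg:hk} satisfies
\[
U^{-1}\hat AU\approx A,\qquad U^{-1}\hat B\approx B,\qquad \hat CU\approx C,\qquad \hat D\approx D .
\]
\end{theorem}
\begin{proof}
Write $O=O_s$ and $Q=Q_s$. The $(\alpha,\beta)$ blocks of $OQ$ and $OAQ$ are $X_{\alpha+\beta-1}$ and $X_{\alpha+\beta}$, so
\[
\hat H\approx OQ,\qquad \hat H^+\approx OAQ,\qquad \hat H_{\rm col}\approx OB,\qquad \hat H_{\rm row}\approx CQ .
\]
By Claim~\ref{claim:norms}, $\sigma_n(OQ)\ge\sigma_n(O)\sigma_n(Q)\ge\kappa^{-2}$. By Weyl's inequality, $\sigma_n(\hat H)\ge\kappa^{-2}/2$, so $L$ and $R$ are well defined and bounded. Lemma~\ref{lem:normalize} with $P=O$ shows that $U=LO$ and $U^{-1}$ are bounded and that $QR\approx U^{-1}$. Therefore
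\[
\hat A\approx(LO)A(QR)\approx UAU^{-1},\qquad
\hat B\approx(LO)B=UB,\qquad
\hat C\approx C(QR)\approx CU^{-1}.
\]
Multiplying by $U$ and $U^{-1}$ gives the first three relations, and $\hat D=\hat X_0\approx D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $N\ge\Gamma^{c_1}/\eta^2=\Gamma^{c_1+2c_0}\eps^{-2}$. The event of Lemma~\ref{lem:good} has probability at least $1-\delta$. On this event, Theorem~\ref{thm:markov} gives $\pi$ with $\hat w_j\approx w_{\pi(j)}$ and $\hat h_j\approx h_{\pi(j)}$. Theorem~\ref{thm:hk}, applied to component $\pi(j)$, gives $U_j$. All five errors are $\approx0$, and so are at most $\eps$. The algorithm computes sample averages and matrix products of bounded dimension, two symmetric eigendecompositions and $k$ SVDs, so it runs in polynomial time.
\end{proof}

\begin{remark}\label{rem:robust}
The proof uses only that $F,L,R$ are bounded, and that~\eqref{eq:F} and $L\hat HR=I_n$ hold up to $\approx$. So it is enough to compute the factorizations to inverse polynomial accuracy. Also, $k$ and $n$ can be read off the data if $w_{\min},\gamma,\kappa$ are given. By Weyl's inequality, $k$ is the number of eigenvalues of $\hat M$ that are at least $w_{\min}\gamma^2/2$, and $n$ is the number of singular values of $\hat H$ that are at least $\kappa^{-2}/2$.
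\end{remark}

\end{document}
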